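# Closed-Loop Planning in Smooth Systems with Quadratic Action Costs: Action Noise versus State Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for continuous action spaces often combine a coarse global search with value-gradient ascent. However, little is known about how many simulations are needed for global optimality when the return is not concave. We study this question on a fixed time interval, for systems with $n$ state coordinates, $m$ unconstrained additive inputs and a quadratic action cost. State rewards are bounded, and the dynamics and state rewards have bounded first and second derivatives.

Without noise, $\Theta(\varepsilon^{-mk/2})$ rollouts are necessary and sufficient for accuracy $\varepsilon$. Here $k$ counts low-frequency modes and is bounded independently of $n$ and of the number of steps $T$. Under isotropic Gaussian action noise of any level $\sigma\le1$, closed-loop planning takes $O(\varepsilon^{-mk/2-13})$ rollouts, provided $T\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. In contrast, one Gaussian disturbance outside the action channel can force $(c/(n^7\varepsilon))^{(n-3)/2}$ rollouts for small $\varepsilon$, even with $m=1$. This is tight up to logarithmic factors in the exponent: $\exp(O(n\log^4(n/\varepsilon)))$ rollouts suffice under arbitrary observed, history-dependent disturbances.

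## 1 Introduction

Physical systems often have many state coordinates and few actuators, and they are controlled at a high frequency. Both standard approaches to global planning struggle in this regime. Dynamic programming is exponential in the state dimension (Chow and Tsitsiklis 1989), and tree search is exponential in the number of decisions (Kearns, Mansour, and Ng 2002).

Lee et al. (2020) proposed VG-UCT, in which a tree search chooses roughly good actions and value gradients refine them. It performed well on control tasks with noise added to both actions and states. Its convergence theorem, however, assumes deterministic dynamics, a fixed finite tree and local strong concavity, and it gives no rate. Two basic questions remain. How much global search is still needed once gradients are available? And does this division of labor survive when the plan must react to noise?

In this paper, we answer both questions for smooth systems with unconstrained additive inputs and a quadratic action cost (Assumption 1). We assume no concavity, stability or uniqueness of the optimum. The answer depends on where the noise enters.

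| Noise | Rollouts sufficient | Rollouts necessary |
|---|---|---|
| None | $O(\varepsilon^{-mk/2})$ | $\Omega(\varepsilon^{-mk/2})$ |
| Gaussian on the actions, worst case over $\sigma\in[0,1]$, with $T\gtrsim\varepsilon^{-2}\log\frac1\varepsilon$ | $O(\varepsilon^{-mk/2-13})$ | $\Omega(\varepsilon^{-mk/2})$ |
| Arbitrary observed disturbances | $\exp(O(n\log^4\frac n\varepsilon))$ | $(c/(n^7\varepsilon))^{(n-3)/2}$ for $\varepsilon\le cn^{-7}$ |

In the first two rows, search is needed in only $mk$ directions, however large $n$ and $T$ are. In the third row, the same class of systems suffers the curse of dimensionality with a single actuator. Even there, the cost for fixed $n$ is quasi-polynomial in $1/\varepsilon$, and it does not depend on $T$ or on the dimension and memory of the disturbance. To our knowledge, earlier guarantees for this last setting were at best exponential in a power of $1/\varepsilon$.

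The first row rests on classical ideas. The other two are our main contribution. The algorithms are designed for worst-case bounds, and we make no claim about VG-UCT itself.

## 2 Background

### Notations and Basic Formulation

A unit time interval is divided into $T$ steps of length $h=1/T$. From a given $s_0$, the state $s_t\in\mathbb R^n$ evolves under actions $a_t\in\mathbb R^m$, $m\le n$, as

$$x_t=s_t+B\big(ha_t+\sigma\sqrt h\,\zeta_t\big),\qquad s_{t+1}=x_t+hf_t(x_t,\xi_{0:t}).\tag{1}$$

The *action noises* $\zeta_t$ are standard Gaussian vectors. The *disturbances* $\xi_t$ have arbitrary laws that the planner can sample. All these variables are independent. Since $f_t$ may depend on the whole history $\xi_{0:t}$, Eq. (1) covers additive state noise and exogenous processes of any dimension. A constant matrix $B$ arises, for example, from joint torques in position-momentum coordinates.

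The return is $\Phi-\frac12\|a\|^2$, where

$$\Phi=h\sum_{t<T}r_t(x_t,\xi_{0:t})+g(s_T,\xi_{0:T-1}),\qquad\|a\|^2=h\sum_{t<T}|a_t|^2 .$$

**Assumption 1.** *$\|B\|\le1$ and $T\ge2L$ for a constant $L\ge1$. The functions $f_t,r_t,g$ are measurable, and they are $C^2$ in the state with first and second derivatives of operator norm at most $L$. Also $|r_t|,|g|\le L$.*

Assumption 1 is in force throughout. The planner observes $(\zeta_t,\xi_t)$ after step $t$. It is *$\varepsilon$-optimal* if its expected return is within $\varepsilon\in(0,\frac12]$ of the supremum $V^*$ over all closed-loop policies.

The planner knows $B$, $\sigma$ and the smoothness bounds, and it accesses $f_t,r_t,g$ and their first derivatives through a simulator. A *rollout* is one simulated trajectory, or part of one, with actions and noises chosen by the planner. We count all rollouts in an episode.

### Value Gradients

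Fix the disturbances and regard $\Phi$ as a function of the executed action sequence. One rollout gives $\Phi$ and its gradient by the usual backward recursion. For an action sequence $v$, define

$$z_t(v)=h\sum_{i<t}v_i,\qquad\|v\|_K^2=h\sum_{t=1}^T|z_t(v)|^2+|z_T(v)|^2=\langle v,Kv\rangle .$$

This norm is small for rapidly oscillating $v$. The operator $K$ consists of $m$ copies of the operator $K_1$ for scalar actions.

**Lemma 1.** *There is $\Gamma\ge1$, depending only on $L$, such that $|\langle\nabla\Phi,v\rangle|\le\Gamma\|v\|_K$ and $|\langle v,\nabla^2\Phi\,v\rangle|\le\Gamma\|v\|_K^2$ everywhere.*

**Definition 1.** *A curvature bound is a number $\Lambda\ge1$ with $-\Lambda K\preceq\nabla^2\Phi\preceq\Lambda K$ everywhere. It has gap $\gamma\in(0,1]$ if every eigenvalue of $\Lambda K_1$ is at distance at least $\gamma$ from $1$. Its index $k$ is the number of these eigenvalues above $1$.*

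Appendix A proves Lemma 1 and shows that $k\ge1$ and

$$\min\{T-1,\ \sqrt\Lambda/\pi-1\}\le k\le1+\sqrt\Lambda/2.\tag{2}$$

It also shows that some $\Lambda\in[\Gamma,2\Gamma]$ has a gap depending only on $L$. Definition 1 therefore adds no restriction to Assumption 1.

### Other Related Work

Finite-sample analyses of continuous-action tree search fix the depth (Mao et al. 2020), and trees that cover all smooth trajectories grow exponentially with the horizon (Deshpande and How 2026). Houska and Chachuat (2019) bound the cost of deterministic global optimization independently of the number of variables, but their bounds are superpolynomial in $1/\varepsilon$. The reduction of an action functional to finitely many directions is classical (Amann and Zehnder 1980), as is gridding only the nonconvex directions (Vavasis 1992). Theorem 1 combines these two ideas.

For action noise, path-integral control expresses the value as an exponential average (Kappen 2005). Plain Monte-Carlo estimation of this average can take $e^{\Omega(1/\sigma^2)}$ samples. We split it into log-concave integrals, in the spirit of the low-rank decomposition of Koehler, Lee, and Risteski (2022). Multilevel Picard methods also avoid the curse of dimensionality, but they need a nondegenerate diffusion, and their constants blow up as it vanishes (Hutzenthaler, Jentzen, and Kruse 2022).

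For general disturbances, Zhang and Jaillet (2025) and Cetin, Chen, and Goldberg (2025) obtain a per-decision cost of $\exp(\mathrm{poly}(1/\varepsilon))$ for convex problems. Our planner borrows three known ideas: nested rollouts (Cazenave 2009), local quadratic convergence of soft policy iteration (Cen et al. 2022), and path following (Nesterov and Nemirovskii 1994). The bound of Tang, Tran, and Zhang (2023) for policy iteration with viscosity $\lambda$ needs order $1/\lambda$ iterations, whereas our schedule needs polylogarithmically many for fixed $n$. Our entropy estimate is related to that of Chaintron and Daudin (2025), who treat fully actuated systems without disturbances.

## 3 Global Planning for Continuous Actions

### Tree Search with Tethered Gradient Ascent

We first consider systems without noise. Let $J(a)=\Phi(a)-\frac12\|a\|^2$. Let $P$ project onto the $D=mk$ eigenvectors of $\Lambda K$ with eigenvalues above $1$. In all other directions the action cost outweighs the curvature of $\Phi$. Hence, for $y$ in the range of $P$, the *tethered return*

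$$J_y(a)=J(a)-\Lambda\|Pa-y\|^2\tag{3}$$

is strongly concave. The tether plays the role of action clipping in VG-UCT, but it acts in only $D$ directions.

**Algorithm 1** Tethered tree search

1. Let level $j$ of the tree be a $2^{-j}R$-net of the ball of radius $R=\sqrt{8L}$ in the range of $P$. The root is $y=0$ and stores $a=0$.
2. Each node $y$ copies the action sequence of the nearest node on the previous level. It then takes a constant number of gradient steps on $J_y$.
3. At depth $\frac12\log_2(C/\varepsilon)$, return the stored sequence with the largest $J$.

**Theorem 1.** *Suppose there is no noise, and let $\Lambda$ be a curvature bound with gap $\gamma$ and index $k$. Algorithm 1 is $\varepsilon$-optimal with $C\varepsilon^{-mk/2}$ rollouts, where $C$ depends only on $L,m,\Lambda,\gamma$.*

*Proof.* See Appendix B. □

### Action Noise

With action noise, the optimal value at a high control frequency is close to $\sigma^2\log\mathbb E\,e^{\Phi/\sigma^2}$, where the expectation is over the uncontrolled system. The tethers split this integral into about $\sigma^{-D}$ log-concave pieces, each of which can be estimated with value gradients. The planner commands the gradient of the resulting value with respect to its next action. When $\sigma^2$ is somewhat smaller than $\varepsilon$, the open-loop plan of Algorithm 1 is already good enough.

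**Theorem 2.** *Suppose there are no disturbances, and let $\Lambda,\gamma,k$ be as in Theorem 1. There is $C=C(L,m,\Lambda,\gamma)$ such that, for every $\sigma\in[0,1]$ and $T\ge C\varepsilon^{-2}\log(1/\varepsilon)$, some planner is $\varepsilon$-optimal among all closed-loop policies and uses at most $C\varepsilon^{-mk/2-13}$ rollouts.*

*Proof.* See Appendix C. We have not optimized the constant 13. □

### Disturbances: Search as a Policy Improvement Operator

With disturbances there is no such integral formula. We instead apply soft policy improvement repeatedly while lowering the temperature $\lambda$. No policy is stored. Each one is a routine that simulates its predecessor.

**Algorithm 2** Annealed nested search

*Improve*$(\pi,\lambda)$ is the following policy. At the current history, estimate the soft action values $\hat Q$ of $\pi$ on a grid of actions by rollouts of $\pi$. Then draw an action with probability proportional to $e^{\hat Q/\lambda}$.

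1. Start at $\lambda=16L$ with a centered Gaussian policy $\pi$ on the grid.
2. Repeat $\pi\leftarrow$ *Improve*$(\pi,\lambda)$ a doubly logarithmic number of times.
3. If $\lambda=\lambda_*$, execute $\pi$. Otherwise set $\lambda\leftarrow\max\{\lambda_*,\lambda/(1+\frac1{16\nu})\}$ and $\pi\leftarrow$ *Improve*$(\pi,\lambda)$, and go to step 2.

The grid and the parameters $\lambda_*,\nu$ are specified in Appendix D. The cooling rate is limited by $\nu$, which bounds the entropy of the soft-optimal policy in excess of its Gaussian fluctuations. One might expect every decision to contribute to this excess. However, smoothness prevents soft-optimal trajectories from merging quickly. The excess must therefore show up in the final state, which can hold only $O(n\log(n/\varepsilon))$ nats at the relevant resolution.

**Theorem 3.** *For arbitrary disturbances and any $\sigma$, Algorithm 2 is $\varepsilon$-optimal with $\exp(Cn\ell^3\log\ell)$ rollouts, where $\ell=\log(8n/\varepsilon)$ and $C$ depends only on $L$. It applies Improve at most $Cn\ell^2\log\ell$ times.*

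*Proof.* See Appendix D. □

## 4 Lower Bounds

The following bounds apply to all randomized planners. They hold even if the simulator can be reset to arbitrary states and returns higher derivatives.

### Systems without Noise

Each of the $D$ low-frequency directions can be made flat, and a small reward can be hidden anywhere on the resulting plateau. Hence the exponent in Theorem 1 is exact.

**Theorem 4.** *Fix $m$ and $\Lambda$, with gap $\gamma$ and index $k$. Let $L\ge L_0(m,\Lambda)$ and $n\ge m+mk$. A planner that is $\varepsilon$-optimal on all noiseless systems with curvature bound $\Lambda$ needs at least $c\varepsilon^{-mk/2}-1$ rollouts, where $c=c(m,\Lambda,\gamma)>0$.*

### One Actuator and One Disturbance

Theorem 1 works because high-frequency actions have little effect on a smooth return. Feedback can amplify this effect. Suppose the state faintly records $d$ frequency components $y$ of the early actions. A disturbance $w$ then arrives, and the agent chooses between two otherwise equal options worth $\pm\langle w,y\rangle$. This choice is worth $\mathbb E|\langle w,y\rangle|\propto|y|$, which exceeds any quadratic cost near $y=0$. The optimal early actions therefore form a sphere in $\mathbb R^d$, all of which has to be searched.

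**Theorem 5.** *There are absolute constants $L_0$ and $c>0$ with the following property. Let $m=1$, $\sigma=0$, $L\ge L_0$, $n\ge4$, $T\ge2\max\{n,L\}$ and $\varepsilon\le cn^{-7}$. A planner that is $\varepsilon$-optimal on all such systems needs at least*

$$\Big(\frac c{n^7\varepsilon}\Big)^{(n-3)/2}$$

*rollouts. This holds even if the only disturbance is one Gaussian vector, revealed at one known time.*

*Proof.* Theorems 4 and 5 are proved in Appendix E. □

The disturbance can be made purely additive state noise, at the price of halving the exponent. Taking $n$ of order $\varepsilon^{-1/7}$ shows that no dimension-free bound can be better than $\exp(\Omega(\varepsilon^{-1/7}))$. If $w$ were known in advance, Theorem 1 would solve the same instances with $\varepsilon^{-O(1)}$ rollouts.

## 5 Conclusion

For smooth systems with unconstrained additive inputs and a quadratic action cost, value gradients reduce global planning to a search in $mk$ dimensions. This reduction survives Gaussian action noise at a high control frequency. It fails under general disturbances, where for $\varepsilon\le cn^{-8}$ the logarithm of the optimal cost is $n$ up to powers of $\log(1/\varepsilon)$.

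The constants, including $k$, can be exponential in $L$, and Algorithm 2 is not practical as it stands. We do not know whether Theorem 3 can be made polynomial in $1/\varepsilon$ for fixed $n$. Action constraints and state-dependent input matrices are also left open.

## Appendix A Preliminaries

In each proof, $C$ and $c$ denote positive constants with the dependence allowed in the corresponding statement.

**Proof of Lemma 1.** The first variation in direction $v$ satisfies

$$\delta x_t=Bz_{t+1}(v)+h\sum_{i<t}\nabla f_i\,\delta x_i .$$

Gronwall's inequality gives $|\delta x_t|\le|z_{t+1}|+Le^L\|v\|_K$, and likewise $|\delta s_T|\le|z_T|+Le^L\|v\|_K$. Hence $h\sum_t|\delta x_t|^2+|\delta s_T|^2\le C\|v\|_K^2$.

The second variation satisfies $\delta^2x_t=h\sum_{i<t}(\nabla f_i\,\delta^2x_i+\nabla^2f_i[\delta x_i,\delta x_i])$, and similarly for $\delta^2s_T$. Both are therefore at most $Le^Lh\sum_i|\delta x_i|^2$ in norm. The chain rule gives the two claims. □

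**The spectrum of $K$.** Since $|z_t(v)|\le\|v\|$, we have $\|K\|\le2$. If $v$ is supported on a time interval of length $\tau$, then

$$\|v\|_K^2\le2\tau\|v\|^2.\tag{4}$$

Taking $\tau=h$ gives $\operatorname{tr}K\le2m$. A nonzero constant $v$ has $\|v\|_K>\|v\|$, so $k\ge1$.

For scalar actions with $z_T=0$, the ratio $\|v\|^2/\|v\|_K^2$ is the Rayleigh quotient of the discrete Dirichlet Laplacian. Its eigenvalues are $(2T\sin\frac{j\pi}{2T})^2\in[4j^2,\pi^2j^2]$ for $1\le j<T$. Dropping the constraint $z_T=0$ adds at most one eigenvalue below $\Lambda$. This proves Eq. (2).

In particular, at most $1+\sqrt\Gamma$ eigenvalues $\mu$ of $K_1$ have $1/\mu<4\Gamma$. Some $\Lambda\in[\Gamma,2\Gamma]$ is at distance at least $\Gamma/(4+2\sqrt\Gamma)$ from all these reciprocals. This $\Lambda$ has gap $1/(16+8\sqrt\Gamma)$.

**Blocks.** For a multiple $\tau$ of $h$, divide time into a first block $I_0$ of length at most $\tau$ and blocks $I_1,I_2,\dots$ of length $\tau$. A *block action* $u_j\in\mathbb R^m$, $j\ge1$, costs $|u_j|^2/2$ and prescribes $h\sum_{t\in I_j}a_t=\sqrt\tau u_j$. Its *held* version is constant on $I_j$. Its *impulse* version is concentrated on the first step of $I_j$.

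**Lemma 2.** *Given $a$, define delayed block actions by $\sqrt\tau u_j=h\sum_{t\in I_{j-1}}a_t$, with no action on $I_0$. Then $|u|\le\|a\|$, and both versions of $u$ are within $3\sqrt\tau\|a\|$ of $a$ in $\|\cdot\|_K$. The two versions of any $u$ are within $2\sqrt\tau|u|$ of each other.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. The integrals $z_t$ differ by at most two displacements of $a$ within a block, each at most $\sqrt\tau\|a\|$. For the last claim they differ by at most $\sqrt\tau|u|$. Finally, $\|v\|_K\le\sqrt2\max_t|z_t(v)|$. □

The zero policy earns at least $-2L$. Every policy earning at least $-2L-1$ has $\mathbb E\|a\|^2\le8L+2$. For such policies, Lemma 1 shows that the replacements in Lemma 2 change $\mathbb E\Phi$ by at most $C\sqrt\tau$.

## Appendix B Proof of Theorem 1

Let $H=I-\Lambda K+2\Lambda P$. Then $H\succeq I$ on the range of $P$, and $H\succeq\gamma I$ on its complement. Therefore

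$$-(1+4\Lambda)I\preceq\nabla^2J_y\preceq-H\preceq-\gamma I.\tag{5}$$

Let $a_y$ maximize $J_y$. By Eq. (5), $\|a_y-a_{y'}\|\le(2\Lambda/\gamma)\|y-y'\|$. Also, a gradient step of size $1/(1+4\Lambda)$ multiplies the distance to $a_y$ by at most $1-\gamma/(1+4\Lambda)$.

We claim that a node $y$ on level $j$ stores a sequence within $2^{-j}R$ of $a_y$. At the root, $J_y(a_y)\ge J_y(0)\ge-2L$ gives $\|a_y\|\le R$. A node on level $j\ge1$ starts within $2(1+2\Lambda/\gamma)2^{-j}R$ of $a_y$, so a constant number of steps restores the claim.

A maximizer $a^*$ of $J$ exists and has $\|a^*\|\le R$. It also maximizes $J_y$ for $y=Pa^*$, because $J_y\le J$ with equality at $a^*$. Hence some node on level $j$ stores a sequence $a$ with $\|a-a^*\|\le C2^{-j}$. Since $\nabla J(a^*)=0$, we get $J(a^*)-J(a)\le C4^{-j}$.

Level $j$ needs at most $(3\cdot2^j)^D$ nodes. Summing over the levels gives $C\varepsilon^{-D/2}$ rollouts. □

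## Appendix C Proof of Theorem 2

We use two published results.

**Fact 1** (Maurey–Pisier; Pisier 1986). *For a Lipschitz $C^1$ function $X$ of a standard Gaussian vector, $\mathbb Ee^{X-\mathbb EX}\le\mathbb Ee^{\pi^2|\nabla X|^2/8}$.*

**Fact 2** (Ge, Lee, and Lu 2020, Theorem 1.1). *Let $F:\mathbb R^d\to\mathbb R$ be smooth and strongly convex with bounded condition number. Then $\int e^{-F}$ can be estimated within a factor $1\pm\delta$, with probability $3/4$, from $\tilde O(d^{4/3}\delta^{-2})$ evaluations of $F$ and $\nabla F$.*

In Fact 2 the minimizer is first located by gradient descent, and medians raise the success probability at logarithmic cost.

The case $\sigma=0$ is Theorem 1. Let $\lambda=\sigma^2>0$, $\lambda_1=c_1\varepsilon/\log(1/\varepsilon)$ and $\tau_0=c_2\varepsilon\lambda_1$, where first $c_1$ and then $c_2$ is chosen small. The condition on $T$ allows a block length $\tau\in[\tau_0/2,\tau_0]$.

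### C.1 An Upper Bound on the Optimal Value

Use isometric coordinates $(u_0,u_1,\dots)$ on the space $\mathcal V$ of sequences that are constant on blocks. The projection of the noise sequence $(\sigma\zeta_t/\sqrt h)_t$ onto $\mathcal V$ has coordinates $\sigma\bar\zeta_j$, with independent standard Gaussian $\bar\zeta_j$. The remainder has $\mathbb E|z_t|^2\le m\tau$. By Lemma 1, dropping it changes $\mathbb E\Phi$ by at most $C\sqrt\tau$.

For executed block actions $v_j=u_j+\sigma\bar\zeta_j$, define

$$Y_j(v_{<j})=\lambda\log\mathbb E\exp\big(\Phi(v_{<j},\sigma\bar\zeta_{\ge j})/\lambda\big),\qquad q(v)=Y_{j+1}(v_{<j},v).$$

For any $u\in\mathbb R^m$, put $X=(q(u+\sigma\zeta)-\sigma u\cdot\zeta)/\lambda$ with $\zeta$ standard Gaussian. Shifting the Gaussian gives $Y_j=\lambda\log\mathbb Ee^X-|u|^2/2$. Hence

$$\mathrm{gap}_j(u):=Y_j-\mathbb Eq(u+\sigma\zeta)+\tfrac12|u|^2=\lambda\log\mathbb Ee^{X-\mathbb EX}\ge0 .$$

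If each $u_j$ is chosen before block $j$, telescoping gives

$$\mathbb E\big[\Phi(u+\sigma\bar\zeta)-\tfrac12|u|^2\big]=Y_0-\sum_j\mathbb E\,\mathrm{gap}_j(u_j).\tag{6}$$

The delayed actions of Lemma 2 are chosen in this way, so $V^*\le Y_0+C\sqrt\tau$.

We will also use the following consequence of the Cauchy–Schwarz inequality:

$$\tfrac12|u|^2+\Lambda\|Pu-y\|^2\ge\tfrac13\|y\|^2.\tag{7}$$

### C.2 Small Noise: $\lambda\le\lambda_1$

Let $d=\dim\mathcal V$ and $J^*=\max J\ge-2L$. Inserting a Gaussian integral over $y$ gives

$$e^{Y_0/\lambda}=\Big(\frac\Lambda{\pi\lambda}\Big)^{D/2}\int(2\pi\lambda)^{-d/2}\int_{\mathcal V}e^{J_y(u)/\lambda}\,du\,dy .$$

The compression of $H$ to $\mathcal V$ has eigenvalues $\eta_i\ge\gamma$. Since $I-H\preceq\Lambda K$, they satisfy $\sum_i(1-\eta_i)_+\le2m\Lambda$, and so $\sum_i\log\eta_i\ge-2m\Lambda/\gamma$. By Eq. (5), the normalized inner integral is therefore at most $C\exp(\max_{\mathcal V}J_y/\lambda)$.

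By Eq. (7), $\max_{\mathcal V}J_y\le J^*-(\|y\|^2/3-4L)_+$. Integrating over $y$ yields

$$Y_0\le J^*+C\lambda\log(2/\lambda).$$

Now execute open loop the plan of Algorithm 1 with accuracy $\varepsilon/4$. The noise has mean zero, so by Taylor's theorem it costs at most $\frac12\Lambda\lambda\operatorname{tr}K\le m\Lambda\lambda$. The total loss is at most $\varepsilon/4+C\lambda\log(2/\lambda)+C\sqrt\tau\le\varepsilon$.

### C.3 Larger Noise: $\lambda>\lambda_1$

**The command.** The gradient of $q$ is a weighted mean of $\nabla_{v_j}\Phi$. Its Hessian is the weighted mean of $\nabla^2_{v_j}\Phi$ plus $1/\lambda$ times the weighted covariance of $\nabla_{v_j}\Phi$. Lemma 1 and Eq. (4) give

$$|\nabla q|\le\Gamma\sqrt{2\tau},\qquad\|\nabla^2q\|\le\theta:=C\tau/\lambda\le\tfrac14 .$$

Take $u=p:=\nabla q(0)$. Then $\nabla X=(\nabla q(p+\sigma\zeta)-p)/\sigma$, so $|\nabla X|^2\le2\theta^2(|p|^2/\lambda+|\zeta|^2)$. By Fact 1,

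$$\mathrm{gap}_j(p)\le C\theta^2(\tau+\lambda)\le C\tau^2/\lambda .$$

The planner holds an estimate $\hat p$ of $p$ during block $j$, clipped to the ball of radius $\Gamma\sqrt{2\tau}$. On this ball $\mathrm{gap}_j$ is $C\sqrt\tau$-Lipschitz. If $\mathbb E|\hat p-p|\le C\tau$, Eq. (6) bounds the total loss by $C\tau/\lambda+C\sqrt\tau\le\varepsilon$.

Forward differences with step $\tau$ achieve this accuracy if $m+1$ values of $q$ are each estimated within $C\delta$, where $\delta=\tau^2$, with failure probability at most $\tau$.

**Estimating $q$.** Up to a known factor, $e^{q/\lambda}$ equals

$$Z=\int\exp\big((\Phi(v_{\le j},u)-\tfrac12|u|^2)/\lambda\big)\,du ,$$

where $u$ ranges over the $d\le C/\tau$ remaining coordinates. Let $Z_y$ be the same integral with the extra factor $e^{-\Lambda\|Pu-y\|^2/\lambda}$, where $u$ is extended by zero. By Eq. (5), Fact 2 applies to $Z_y$.

Identify the range of $P$ with $\mathbb R^D$ and put $\rho^2=\lambda/(\Lambda\log(1/\delta))$. Poisson summation gives, for every $x$,

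$$\Big(\frac{\Lambda\rho^2}{\pi\lambda}\Big)^{D/2}\sum_{y\in\rho\mathbb Z^D}e^{-\Lambda|x-y|^2/\lambda}=\sum_{l\in\mathbb Z^D}\delta^{\pi^2|l|^2}\cos\frac{2\pi l\cdot x}\rho=1+O(\delta).$$

Hence $Z=(1+O(\delta))(\Lambda\rho^2/\pi\lambda)^{D/2}\sum_yZ_y$.

By Eq. (7), $Z_y\le(2\pi\lambda)^{d/2}e^{(2L-|y|^2/3)/\lambda}$, while $Z\ge(2\pi\lambda)^{d/2}e^{-2L/\lambda}$. Thus $Z_y/Z\le\delta e^{-|y|^2/6\lambda}$ whenever $|y|^2>24L+6\log(1/\delta)$. These terms contribute a relative error of $O(\delta)$ in total.

At most $(C\log(1/\delta)/\sqrt\lambda)^D$ terms remain, and we estimate each by Fact 2. Over $O(1/\tau)$ blocks, the number of rollouts is

$$\tilde O\big(\tau^{-1}\lambda_1^{-D/2}\tau^{-4/3}\tau^{-4}\big)=\tilde O\big(\varepsilon^{-D/2-38/3}\big)\le C\varepsilon^{-D/2-13}.\qquad\square$$

## Appendix D Proof of Theorem 3

### D.1 Reduction to Scalar Impulses

Action noise is a special disturbance. Replace $f_t(x)$ by $\sigma B\zeta_t/\sqrt h+f_t(x+\sigma\sqrt hB\zeta_t)$, and shift the argument of $r_t$ in the same way. This preserves Assumption 1, so we take $\sigma=0$.

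Let $\tau_0=c\varepsilon^2$. If $h\ge\tau_0$, put $\tau=h$ and treat every step as a block with its own action. Otherwise choose a block length $\tau\in[\tau_0/2,\tau_0]$ and plan with impulses.

By Lemma 2, the optimal value of the impulse model is at least $V^*-C\sqrt\tau$. A near-optimal impulse policy is executed by holding its actions, at a further loss of $C\sqrt\tau$. The planner tracks the state of the impulse model by replaying the observed disturbances. It thus suffices to solve the impulse model within $\varepsilon/2$.

We choose the $m$ coordinates of each impulse one at a time. This gives $M\le Cm/\varepsilon^2$ stages, with $M\tau\le m$. At stage $i$:

1. The planner sees the state $s$ and the disturbance history $\omega_i$.
2. It chooses $u\in\mathbb R$, pays $u^2/2$, and moves to $x=s+b_iu$, where $|b_i|^2\le\tau$.
3. It receives $R_i(x,\omega_{i+1})$ and reaches $F_i(x,\omega_{i+1})$.

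Each $F_i$ is the identity or a composition of maps $x\mapsto x+hf_t(x)$. The last reward includes $g$.

For a sequence of functions $W=(W_i)$ with $W_M=0$, write

$$Q^W_i(u)=-\tfrac12u^2+\mathbb E[R_i+W_{i+1}\mid s,\omega_i,u].$$

Norms of such sequences are suprema over stages, states and histories.

### D.2 The Soft Value Changes Slowly with the Temperature

Let $\kappa=1+\Gamma\tau$, with $\Gamma$ enlarged as below. Define

$$S_\lambda(Q)=\lambda\log\Big(\sqrt{\tfrac\kappa{2\pi\lambda}}\int e^{Q(u)/\lambda}du\Big),\qquad V^\lambda_M=0,\qquad V_i^\lambda=S_\lambda(Q_i^{V^\lambda}).$$

Write $Q_i^{V^\lambda}(u)=U_i(s+b_iu)-u^2/2$.

Expectations and logarithms of integrated exponentials preserve the bounds $|\nabla U|\le G$ and $\nabla^2U\succeq-G'I$. One step of the dynamics with its reward replaces $G$ by $(1+hL)G+hL$, and $G'$ by $(1+hL)^2G'+hL(G+1)$. Backward induction therefore gives, for a suitable $\Gamma=\Gamma(L)$ and every $\lambda$,

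$$|\nabla U_i|\le\Gamma,\qquad\nabla^2U_i\succeq-\Gamma I .$$

The same induction shows that $V^\lambda_i$ is $\Gamma$-Lipschitz. It also shows that $U_i$, $\nabla^2U_i$ and $\partial_\lambda U_i$ are bounded for $\lambda$ in compact subsets of $(0,\infty)$. This justifies the differentiations below.

Let $Q$ be any of these action values and let $p\propto e^{Q/\lambda}$, at any temperature $\lambda$. Since $Q''\ge-\kappa$, integration by parts gives

$$\mathbb E_p[(Q')^2]=-\lambda\mathbb E_p[Q'']\le\lambda\kappa.\tag{8}$$

So the Fisher information $\mathcal I(p)$ is at most $\kappa/\lambda$. Let $\mathcal H$ denote entropy. The inequality $\mathcal H(p)\ge\frac12\log(2\pi e/\mathcal I(p))$ of Stam (1959) shows that, for fixed $Q$,

$$\partial_\lambda S_\lambda(Q)=\mathcal H(p)-\tfrac12\log(2\pi e\lambda/\kappa)\ge0.\tag{9}$$

Expanding $Q$ around its maximizer also gives $S_\lambda(Q)\ge\max Q$. Hence $V^\lambda$ is at least the optimal value of the impulse model.

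Put $\lambda_0=16L$ and $\lambda_*=c(\varepsilon/M)^2$.

**Lemma 3.** *Let $\nu=Cn\log(nM/\lambda_*)$. For $\lambda_*\le\lambda'\le\lambda\le\lambda_0$,*

$$0\le V^\lambda-V^{\lambda'}\le\nu(\lambda-\lambda')+\lambda_*/16 .$$

*Proof.* The lower bound follows from Eq. (9) by induction. For the upper bound, the chain rule gives

$$\partial_\lambda V_i^\lambda=\mathbb E\sum_{j\ge i}\Big[\mathcal H(p_j)-\tfrac12\log(2\pi e\lambda/\kappa)\Big],\tag{10}$$

where actions are drawn from $p_j\propto\exp(Q_j^{V^\lambda}/\lambda)$.

Start stage $i$ from a random state $s_i\sim\mathcal N(s,\rho^2I)$, with $\rho=\lambda_*/(32\Gamma\sqrt n)$. Condition on the entire disturbance sequence. It is independent of the randomness used to draw actions, so the law of $u_j$ given $s_j$ is still $p_j$.

The map $(s_j,u_j)\mapsto(x_j,u_j)$ preserves volume. Therefore

$$\mathcal H(s_j)+\mathcal H(u_j\mid s_j)=\mathcal H(x_j)+\mathcal H(u_j\mid x_j).$$

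The action is nearly determined by the point it leads to. Indeed $b_j^\top\nabla U_j(x_j)-u_j=Q'(u_j)$, which has second moment at most $\lambda\kappa$ by Eq. (8). Hence

$$\mathcal H(u_j\mid x_j)\le\tfrac12\log(2\pi e\lambda\kappa).$$

Since $hL\le\frac12$, each map $x\mapsto x+hf_t(x)$ is a diffeomorphism with log-Jacobian at least $-2nhL$. Together these maps lower the entropy by at most $2nL$. All entropies here are finite, by induction from these relations and the finiteness of second moments. Summing over $j$,

$$\sum_{j\ge i}\Big[\mathcal H(u_j\mid s_j)-\tfrac12\log\tfrac{2\pi e\lambda}\kappa\Big]\le\mathcal H(s_M)-\mathcal H(s_i)+2nL+M\log\kappa .$$

Here $M\log\kappa\le\Gamma n$. Eq. (8) also gives $\mathbb Eu_j^2\le C$. So $s_M$ has mean squared distance at most $C(n+M^2)$ from the endpoint reached from $s$ with zero actions. Since Gaussians maximize entropy for a given second moment,

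$$\mathcal H(s_M)-\mathcal H(s_i)\le\tfrac n2\log(CM^2/\rho^2).$$

Averaging over disturbances, Eq. (10) gives $\partial_\lambda\mathbb EV_i^\lambda(s_i)\le\nu$. Integrate from $\lambda'$ to $\lambda$. Replacing $s_i$ by $s$ costs at most $2\Gamma\rho\sqrt n=\lambda_*/16$. □

### D.3 A Finite Action Grid

Let $\delta=\lambda_*/(500M^2)$. Let $A$ be a grid of spacing $\Delta=c\delta^2$ on $[-R,R]$, where $R=C/\delta$. Define

$$\bar S_\lambda(Q)=c_\lambda+\lambda\log\sum_{u\in A}e^{Q(u)/\lambda}=\max_p\big[\langle p,Q\rangle+\lambda\mathcal H(p)+c_\lambda\big],$$

where $c_\lambda=\lambda\log(\Delta\sqrt{\kappa/2\pi\lambda})$ and $p$ ranges over distributions on $A$.

If $Q+u^2/2$ is $\Gamma$-Lipschitz and $\lambda\in[\lambda_*,\lambda_0]$, then

$$|\bar S_\lambda(Q)-S_\lambda(Q)|\le\delta.\tag{11}$$

To see this, normalize $Q(0)=0$. Outside $[-R,R]$ we have $Q\le-u^2/4$, so that region contributes at most $4\lambda/R$ to the integral. The interval $[0,1]$ contributes at least $c\lambda$. Truncation thus changes $S_\lambda$ by at most $C/R$. Passing to the Riemann sum changes it by at most $\Delta(R+1+\Gamma)$.

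Define $\bar V^\lambda$ by the recursion with $\bar S_\lambda$. By Eq. (11), $\|\bar V^\lambda-V^\lambda\|\le M\delta$.

At each decision, our policies draw a distribution $p$ on $A$ with fresh randomness and then draw $u\sim p$. The *soft value* $V^{\pi,\lambda}$ of such a policy includes the bonus $\lambda\mathcal H(p)+c_\lambda$ at every stage. Its *loss at $\lambda$* is $\|\bar V^\lambda-V^{\pi,\lambda}\|$.

Call $W$ a *subsolution* if $W_i\le\bar S_\lambda(Q_i^W)$ everywhere, and a *supersolution* if the reverse inequality holds. Every $V^{\pi,\lambda}$ is a subsolution.

### D.4 One Improvement Step

The leading term in the next bound does not depend on the number of stages. The proof uses an exponential change of variable, as in the theory of quadratic backward equations (Kobylanski 2000).

**Lemma 4.** *Let $W$ be a subsolution or a supersolution with $\|W-\bar V^\lambda\|\le\eta\le\lambda$. Suppose $\pi$ uses $p\propto e^{\hat Q/\lambda}$, where $\mathbb E\max_A|\hat Q-Q_i^W|\le\delta'$ at every decision. Then the loss of $\pi$ at $\lambda$ is at most $\eta^2/\lambda+6M\delta'$.*

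*Proof.* Let $e_i=\bar V_i^\lambda-W_i$. By backward induction, $e\ge0$ for a subsolution and $e\le0$ for a supersolution. Put $\bar\eta=\eta$ in the first case and $\bar\eta=-\eta$ in the second. Let $I$ be the interval between $0$ and $\bar\eta$, and define

$$\Psi(x)=x-\lambda e^{-\bar\eta/\lambda}(e^{x/\lambda}-1).$$

This function is concave, is $2$-Lipschitz on $I$, and increases as $x$ moves from $0$ to $\bar\eta$. Moreover $\Psi(0)=0$ and $\Psi(\bar\eta)\le\eta^2/\lambda$.

Fix a decision and condition on $\hat Q$. Write $\hat\delta=\max_A|\hat Q-Q_i^W|$ and $\bar e(u)=\mathbb E[e_{i+1}\mid u]\in I$. Set

$$\mu=\lambda\log\langle p,e^{\bar e/\lambda}\rangle=\bar S_\lambda(\hat Q+\bar e)-\bar S_\lambda(\hat Q),\qquad\mu_0=\bar S_\lambda(Q_i^W+\bar e)-\bar S_\lambda(Q_i^W).$$

Both lie in $I$, and $|\mu-\mu_0|\le2\hat\delta$. Since $\mu_0=\bar V_i^\lambda-\bar S_\lambda(Q_i^W)$, it lies between $0$ and $e_i$ in both cases. Hence $\Psi(\mu)\le\Psi(e_i)+4\hat\delta$.

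The one-step loss is

$$\mathrm{loss}_i=\bar S_\lambda(Q_i^W+\bar e)-\bar S_\lambda(\hat Q)-\langle p,Q_i^W+\bar e-\hat Q\rangle\le\mu-\langle p,\bar e\rangle+2\hat\delta .$$

By Jensen's inequality and the definition of $\mu$,

$$\mathbb E\Psi(e_{i+1})\le\langle p,\Psi(\bar e)\rangle=\Psi(\mu)-\big(\mu-\langle p,\bar e\rangle\big).$$

Therefore $\mathrm{loss}_i\le\Psi(e_i)-\mathbb E\Psi(e_{i+1})+6\hat\delta$. The difference $\bar V^\lambda-V^{\pi,\lambda}$ is the expected sum of the one-step losses along $\pi$, and this sum telescopes. □

### D.5 Annealing

In *Improve*$(\pi,\cdot)$, we estimate the soft action values of $\pi$ at the temperature at which $\pi$ was built. Soft returns are bounded by $CM\delta^{-2}$, and $|A|\le C\delta^{-3}$. So $N=\delta^{-O(1)}$ independent rollouts per action give an expected maximal error of at most $\delta$.

**Start.** The policy $p\propto e^{-u^2/2\lambda_0}$ is optimal when state rewards are ignored. Their total lies in $[-2L,2L]$, so its loss is at most $4L=\lambda_0/4$.

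**Fixed temperature.** Suppose the loss of $\pi$ is at most $\eta\le\lambda/4$. Lemma 4 with $W=V^{\pi,\lambda}$ bounds the next loss by

$$\eta^2/\lambda+6M\delta\le\max\{2\eta^2/\lambda,\ 12M\delta\}.$$

After $O(\log\log(\lambda_0/\delta))$ steps, the loss is at most $12M\delta$.

**Cooling.** Suppose $\pi$ has loss at most $12M\delta$ at $\lambda$. Let $\lambda_*\le\lambda'\le\lambda\le\lambda'(1+\frac1{16\nu})$, and put $W_i=V_i^\lambda+(M-i)\delta$. By Eqs. (11) and (9),

$$\bar S_{\lambda'}(Q_i^W)\le S_{\lambda'}(Q_i^{V^\lambda})+(M-i)\delta\le W_i ,$$

so $W$ is a supersolution at $\lambda'$. Lemma 3 gives

$$\|W-\bar V^{\lambda'}\|\le\lambda'/16+\lambda_*/16+2M\delta\le\lambda'/4 .$$

Also $\|W-V^{\pi,\lambda}\|\le14M\delta$, so the rollouts of $\pi$ estimate $Q^W$ with $\delta'=15M\delta$. By Lemma 4, *Improve*$(\pi,\lambda')$ has loss at most $\lambda'/16+90M^2\delta\le\lambda'/4$ at $\lambda'$. This closes the induction.

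**End.** The final policy has soft value at least $V^{\lambda_*}-13M\delta$, and $V^{\lambda_*}$ is at least the optimal value. Removing the bonuses costs at most $CM\lambda_*\log(1/\delta)$. By the choice of $\lambda_*$, the policy is $\varepsilon/2$-optimal in the impulse model.

**Complexity.** We have $\log(1/\delta)=O(\ell)$ and $\nu=O(n\ell)$. There are $O(\nu\ell)$ temperatures and thus $O(n\ell^2\log\ell)$ improvement steps. One decision of a policy uses $|A|N$ rollouts and at most $M|A|N=e^{O(\ell)}$ decisions of its predecessor. The total number of rollouts is $\exp(O(n\ell^3\log\ell))$. □

## Appendix E Proofs of Theorems 4 and 5

Both proofs end with the standard hidden-bump argument.

**Lemma 5.** *Consider a system with optimal value $V^*$, and $N_b$ disjoint closed sets $E_i$ of terminal states. Let $g_i$ take values in $[0,4\varepsilon]$ and vanish outside $E_i$. Suppose that adding any one $g_i$ to $g$ raises the optimal value to $V^*+4\varepsilon$. A planner that is $\varepsilon$-optimal on all these systems, with a budget of $N$ evaluations of the terminal reward, has $N\ge\frac34N_b-1$.*

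*Proof.* On system $i$, the planner earns at most $V^*+4\varepsilon\Pr(s_T\in E_i)$, so $\Pr(s_T\in E_i)\ge\frac34$. Couple this run with a run on the original system. The two agree until an evaluation falls in $E_i$. Hence, in the original run, an evaluation or the final state lies in $E_i$ with probability at least $\frac34$. Summing over $i$ gives $N+1\ge\frac34N_b$. □

Fix a smooth radial function $G$, in any dimension, such that $0\le G(\alpha)\le\min\{1,|\alpha|^2/2\}$, $G(\alpha)=|\alpha|^2/2$ for $|\alpha|\le\frac12$, and $|\nabla G|,\|\nabla^2G\|\le1$. For example, let its radial derivative be a smooth $1$-Lipschitz function that equals $r$ on $[0,\frac12]$ and lies between $0$ and $\min\{r,2-r\}_+$.

In both constructions $s_0=0$ and $r_t=0$.

### E.1 Proof of Theorem 4

Let $e_1,\dots,e_D$ be orthonormal eigenvectors of $K$ with eigenvalues $\mu_i\ge(1+\gamma)/\Lambda$. Then

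$$\alpha_i:=\langle e_i,a\rangle=\mu_i^{-1}\Big(h\sum_{t=1}^Tz_t(e_i)\cdot z_t(a)+z_T(e_i)\cdot z_T(a)\Big).$$

Use the state $(z,y)\in\mathbb R^m\times\mathbb R^D$, with any further coordinates idle. The action drives $z$, and

$$f_t(z,y)=\big(0,\ (\mu_i^{-1}z_{t+1}(e_i)\cdot z)_{i\le D}\big).$$

Then $\alpha$ is a linear function of $s_T$. All coefficients are bounded in terms of $m$ and $\Lambda$.

Take $g=G(\alpha)$. The optimal value is $0$, and it is attained at every $\alpha$ with $|\alpha|\le\frac12$. A smooth bump in $\alpha$ of height $4\varepsilon$ and radius $C\sqrt{\varepsilon/\gamma}$ has Hessian norm at most $\gamma$. After adding it,

$$|\langle v,\nabla^2\Phi\,v\rangle|\le(1+\gamma)\|Pv\|^2\le\Lambda\|v\|_K^2 ,$$

so $\Lambda$ is a curvature bound. There are at least $(c\gamma/\varepsilon)^{D/2}$ disjoint bumps centered in the optimal ball, and Lemma 5 applies. □

### E.2 Proof of Theorem 5

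**The dynamics.** Let $d=n-2$ and $T_1=\lfloor T/2\rfloor>d$. Define $\psi_t\in\mathbb R^d$ by

$$\psi_t^{(j)}=\sqrt{2T/T_1}\,\sin(\pi jt/T_1)\quad\text{for }0\le t\le T_1,$$

and $\psi_t=0$ otherwise. Let $\chi_t=\psi^{(1)}_{t-T_1}$. The sequences $\psi^{(1)},\dots,\psi^{(d)},\chi$ are orthonormal. They vanish at $t=T$, and $|\psi^{(j)}_t-\psi^{(j)}_{t+1}|\le24jh$.

Use the state $(z,q,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$. The action drives $z$, and

$$f_t(z,q,y)=\Big(0,\ z\,\frac{\chi_t-\chi_{t+1}}h,\ d^{-3/2}z\,\frac{\psi_t-\psi_{t+1}}h\Big).$$

This is a linear map of norm at most $48$. Summation by parts gives

$$q_T=\langle\chi,a\rangle,\qquad y_T^{(j)}=d^{-3/2}\langle\psi^{(j)},a\rangle .$$

Thus $y_T$ depends only on actions before step $T_1$, and $q_T$ only on later ones. The least action cost of reaching $(q,y)$ is $(q^2+d^3|y|^2)/2$.

**The reward.** The disturbance $w\sim\mathcal N(0,I_d/d)$ is revealed after step $T_1-1$. With $\Theta(x)=x/\sqrt{1+|x|^2}$, let

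$$g=G(q)+\sin(q)\,\langle\Theta(w),\Theta(y)\rangle .$$

This function and its first two derivatives in $(q,y,w)$ are bounded by an absolute constant. The optimal value is $\max_yU(y)$, where

$$U(y)=\mathbb E\max_q\Big[G(q)-\tfrac12q^2+\sin(q)\langle\Theta(w),\Theta(y)\rangle\Big]-\tfrac12d^3|y|^2 .$$

**The optimal sphere.** The function $U$ is continuous and radial. Since $w$ is rotation invariant and $\Pr(|w|^2\ge\frac12)\ge c$, every unit vector $e$ satisfies $c/\sqrt d\le\mathbb E|\langle\Theta(w),e\rangle|\le1/\sqrt d$. Choosing $q=\pm\frac12$ for the lower bound, we obtain

$$\frac{c\,|\Theta(y)|}{\sqrt d}-\frac{d^3|y|^2}2\le U(y)\le\frac{|y|}{\sqrt d}-\frac{d^3|y|^2}2 .$$

The left side reaches $cd^{-4}$ at a radius of order $d^{-7/2}$. By the right side, $U$ therefore attains its maximum on a whole sphere of radius $\rho\ge cd^{-7/2}$.

**The bumps.** Take a maximal $3\sqrt\varepsilon$-separated subset of this sphere. A ball of radius $r$ covers at most a fraction $(r/\rho)^{d-1}$ of the sphere, by monotonicity of surface area for convex bodies. The subset therefore has at least $(\rho/3\sqrt\varepsilon)^{d-1}$ points.

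At each point, center a smooth bump in $y$ of height $4\varepsilon$ and radius $\sqrt\varepsilon$. These bumps have disjoint supports, and their first two derivatives are bounded by an absolute constant. Lemma 5 gives

$$N\ge\tfrac34\big(c/(n^7\varepsilon)\big)^{(n-3)/2}-1 .$$

Dividing $c$ by $16$ gives the stated bound.

Finally, $w$ can be added at step $T_1-1$ to $d$ further state coordinates that are otherwise constant. The rewards and the drift are then deterministic, and the only randomness is additive Gaussian state noise. The same proof gives the exponent $(d-1)/2$ with $n=2d+2$. □
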